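# On-line Parameter Estimation in Non-linear State-Space Models: No Finite-Dimensional Algorithm is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract** The on-line pseudo-likelihood method of Andrieu et al. [2012] has a fixed memory and a fixed cost per observation, at the price of a loss of efficiency. We show that such a loss is unavoidable. In the stochastic volatility model, every algorithm that keeps finitely many real numbers and updates them by a fixed formula discards a positive fraction of the Fisher information. The algorithm may be randomised, time-varying and tuned to the true parameter. For a Gaussian autoregression observed through a general smooth density, the same holds at almost every parameter unless the Kalman filter applies. We also determine the cost of near-efficiency for stochastic volatility: the program size needed to lose at most $\varepsilon$ information per observation lies between two powers of $\log(1/\varepsilon)$.

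## 1. INTRODUCTION

We study how much statistical efficiency must be given up when the static parameter of a state-space model is estimated on-line. The hidden process is a stationary Markov chain,
$$X_1\sim\pi_\theta,\qquad X_{n+1}|(X_n=x)\sim f_\theta(\cdot|x),\tag{1}$$
and, given this chain, the observations are independent with
$$Y_n|(X_n=x)\sim g(\cdot|x).\tag{2}$$
In the two examples below, $X_{n+1}=\phi X_n+\sigma V_{n+1}$, and the $V_n,W_n$ are independent standard normal variables.

**Example 1.** *Stochastic volatility (SV)* [Shephard and Pitt, 1997]: $Y_n=\beta e^{X_n/2}W_n$, with $\theta=(\phi,\sigma^2,\beta^2)$.

**Example 2.** *Wiener model:* $Y_n=\Lambda(X_n)+W_n$, with $\Lambda$ continuous.

Recursions of fixed dimension attain the Cramér–Rao bound for independent data [Sakrison, 1965] and for linear Gaussian systems [Ljung and Söderström, 1983]. For general state-space models the available methods compromise. Andrieu et al. [2012], following Rydén [1997], use blocks of length $L$ and bound the loss of efficiency by $O(\log^2L/L)$ under strong mixing. The error bounds for particle recursive maximum likelihood vanish only as the number of particles grows [Tadić and Doucet, 2021]. Le Corff and Fort [2013] let the blocks and the simulation effort grow with time. One may ask whether a better algorithm of fixed size could be exactly efficient. We prove that none can.

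The closest earlier results concern exact computation. They are the non-existence theorems for finite-dimensional filters [Hazewinkel et al., 1983, Ferrante and Runggaldier, 1990] and the lack of finite-dimensional sufficient statistics, discussed for these models by Martin et al. [2019]. They do not settle the question, because efficiency only requires the score up to an error $o(\sqrt n)$. The Cauchy location model, for instance, has no sufficient statistic of fixed dimension, yet its score is a running sum. Lower bounds for memory-limited estimation, such as Steinhardt and Duchi [2015], count bits and do not apply to real-valued states. To our knowledge, no lower bound on the loss of efficiency was known for a general class of on-line algorithms in these models.

Section 2 defines the algorithms and states the results. Section 3 proves a lower bound in terms of a Hankel matrix. Section 4 applies it to general observation equations, and Section 5 to the SV model.

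## 2. FINITE-DIMENSIONAL ON-LINE METHODS

### 2.1 Recursions and loss of information

A *recursion* with $m$ registers is a sequence
$$\xi_n=F(\xi_{n-1},Y_n,U_n)\in\mathbb R^m,\qquad U_n\in\mathbb R^q.\tag{3}$$
The input $U=(\xi_0,U_1,U_2,\dots)$ is any random sequence independent of $(X,Y)$. It may contain the time index, step sizes and random numbers. The estimate at time $n$ is any measurable function of $(\xi_n,U)$.

Some restriction on $F$ is necessary, since a Borel bijection $\mathbb R^2\to\mathbb R$ would store the whole sample in one register. We call $F$ *tame* if it is definable in an o-minimal expansion of the real field [van den Dries, 1998].

The main example is a *program of size $N$*. This means that $m,q\le N$ and that $F$ is computed from its arguments and real constants by at most $N$ gates
$$+,\quad -,\quad \times,\quad \div,\quad \exp,\quad \log,\quad x\mapsto 1\{x>0\}.$$
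A gate returns $0$ outside its domain. Tame maps may also use finitely many analytic functions restricted to compact boxes, and exact root finding or maximisation of tame functions [van den Dries and Miller, 1994].

The class includes the usual particle methods for the SV model with a fixed number of particles, including resampling and averaging. It also includes the on-line EM algorithm of Andrieu et al. [2012] with a fixed block length and importance sample size. We assume no stability, continuity or stochastic approximation structure.

Fix the true parameter $\theta^*$ and a direction $u$. Write $\partial_u$ for the directional derivative at $\theta^*$, and set
$$S_n=\partial_u\log p_\theta(Y_{1:n}),\qquad \Delta_n(u)=\mathbb E\operatorname{Var}(S_n\mid\xi_n,U).$$
The score of a statistic is the conditional expectation of the full score. Hence $\Delta_n(u)$ is the Fisher information of the data minus that retained by the algorithm.

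We say that *information is necessarily lost in direction $u$* if, for every tame $F$, there is $c>0$ such that for every input
$$\liminf_{n\to\infty}\Delta_n(u)/n\ge c.\tag{4}$$

### 2.2 Assumptions and results

**(A1)** The hidden chain is the stationary Gaussian autoregression $X_{n+1}-\mu=\phi(X_n-\mu)+\sigma V_{n+1}$, with $|\phi|<1$, $\sigma>0$ and $\theta=(\phi,\sigma^2,\mu)$.

**(A2)** The observations lie in an interval $\mathsf Y$, with a reference measure whose Lebesgue density is bounded away from zero on compact sets. The density $g$ is positive and does not depend on $\theta$. The functions $g,\partial_yg,\partial_y^2g$ are continuous in $(x,y)$. For each compact subset of $\mathsf Y$ and each $p\ge1$ there is $C$ such that, for $y$ in that subset and all $x$,
$$g\,\big(1+|\partial_y\log g|+|\partial_y^2\log g|\big)^p\le Ce^{C|x|}.$$

Example 2 satisfies these conditions, as does additive Student noise. For Example 1, take $X_n+\log\beta^2$ as the state and $Y_n^2$ as the observation. Then
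$$g(y|x)=\exp(-x/2-ye^{-x}/2)\tag{5}$$
with respect to $(2\pi y)^{-1/2}dy$ on $[0,\infty)$. The signs of the $Y_n$ are independent of everything else and can be included in $U$.

**Theorem 1.** In the SV model, at every $\theta^*$ with $\phi\neq0$, information is necessarily lost in every direction $u\ne0$.

The next result identifies the observation densities for which this obstruction occurs.

**Theorem 2.** Assume (A1)–(A2) and fix $\mu$.

(a) Suppose that for some $y$ the function $\log g(y|\cdot)$ is not a polynomial of degree at most two. Then, for Lebesgue almost every $(\phi,\sigma^2)$, information is necessarily lost in some direction of the $(\phi,\sigma^2)$ plane.

(b) Otherwise $\log g(y|x)=A_2(y)x^2+A_1(y)x+A_0(y)$. If $(A_1,A_2)$ is tame, then for each $\theta^*$ some tame recursion has $\Delta_n\equiv0$.

Thus the Wiener model escapes the obstruction exactly when $\Lambda$ is affine. Further unknown parameters in $g$ do not affect (a), since $S_n$ remains a component of the score.

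We next quantify the trade-off between efficiency and computation. Let $\Delta^*(N)$ be the infimum, over programs of size $N$ and their inputs, of $\liminf_n n^{-1}\sum_u\Delta_n(u)$. The sum runs over the three coordinate directions, and the program may depend on $\theta^*$.

**Theorem 3.** In the SV model with $\phi\ne0$, there is $C>1$ such that for all large $N$
$$\exp(-N^{C})\le\Delta^*(N)\le\exp(-N^{1/C}).$$

These bounds apply to estimators without any moment condition on them. Put $Z_n=n^{-1/2}\nabla\log p_{\theta^*}(Y_{1:n})$ and $T_n=\sqrt n(\hat\theta_n-\theta^*)$. The estimator is *first-order efficient* [Rao, 1961] if $Z_n-BT_n\to0$ in probability for some matrix $B$. Under local asymptotic normality, a regular estimator must have this property to attain the Cramér–Rao bound [Hájek, 1972].

**Corollary 1.** Assume (A1)–(A2) and (4). No estimator computed from $(\xi_n,U)$ is first-order efficient. Moreover, suppose that $(T_n,Z_n)$ has a centred normal limit with variances $\Sigma$ and $I$ and with identity cross-covariance. Then $u^{\mathsf T}(I-\Sigma^{-1})u\ge c$.

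*Proof.* The score is a conditional expectation of the complete-data score, a martingale whose increments have bounded fourth moments. Hence $\sup_n\mathbb E|Z_n|^4<\infty$.

For a matrix $B$, let $R_n$ be $u^{\mathsf T}BT_n$ truncated at $\pm b$. By (4), $\liminf_n\mathbb E(u^{\mathsf T}Z_n-R_n)^2\ge c$. Let $n\to\infty$ and then $b\to\infty$. Under first-order efficiency the left side tends to zero, a contradiction. In the second case, with $B=\Sigma^{-1}$, it tends to $u^{\mathsf T}(I-\Sigma^{-1})u$. ∎

## 3. A LOWER BOUND FOR ON-LINE ALGORITHMS

Fix $\bar y\in\mathsf Y$, other than the right end-point, and put
$$G(x)=g(\bar y|x),\quad \psi(x)=\partial_y\log g(\bar y|x),\quad \alpha=\frac{1+\phi^2}{2\sigma^2},\quad J=\frac{\phi}{\sigma^2}.$$
Define the kernel $K(x,x')=\sqrt{G(x)\pi_\theta(x)}\,f_\theta(x'|x)\sqrt{G(x')/\pi_\theta(x')}$. By translating the state we may assume $\mu=0$ at $\theta^*$, and then
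$$K(x,x')\propto\sqrt{G(x)G(x')}\,\exp\{-\alpha(x^2+x'^2)/2+Jxx'\}.\tag{6}$$

Since $|J|<\alpha$, this is a symmetric Hilbert–Schmidt kernel, analytic in $\theta$. It is pointwise positive. By Jentzsch's theorem, its largest eigenvalue $\lambda_0$ is simple and strictly dominant, with a unit eigenfunction $e_0>0$. Consequently
$$\|\lambda_0^{-k}K^k-e_0\otimes e_0\|_{\rm HS}\le C\rho^k,\qquad k\ge1.\tag{7}$$
Here and below, $c,C>0$ and $\rho\in(0,1)$ may change from line to line. They depend only on the model, $\theta^*$, $u$ and $\bar y$.

Let $\tilde X$ be the stationary chain with marginal density $e_0^2$ and transition density $K(x,x')e_0(x')/(\lambda_0e_0(x))$. It describes the hidden state during a long run of observations equal to $\bar y$. Set
$$r_\theta(k)=\operatorname{Cov}_\theta\big(\psi(\tilde X_0),\psi(\tilde X_k)\big),\qquad h(k)=\partial_ur_\theta(k),\qquad H_d=\big(h(i+j)\big)_{i,j=1}^d.$$
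By analytic perturbation theory for a simple eigenvalue [Kato, 1976], $r_\theta(k)$ is analytic in $\theta$.

**Theorem 4.** Assume (A1)–(A2). If $H_d$ is invertible, then (4) holds for every tame recursion with $m<d$ registers.

The proof has three parts. On a nearly constant block, the score contains the bilinear form $H_d$ between $d$ past and $d$ future observations. A tame summary of dimension less than $d$ cannot approximate this form. Finally, the errors made on different blocks add up.

### 3.1 The score on a nearly constant block

We first need decay of conditional correlations. The proof uses two devices from the theory of ferromagnets: duplicate variables [Lebowitz, 1974] and random bonds [Fortuin and Kasteleyn, 1972].

**Lemma 1.** Consider a law for $(X_{1:n},W)$ under which $X$ given $W$ has density proportional to $\exp(J\sum x_kx_{k+1})\prod q_k(x_k,W)$. Suppose that, for some $\eta>0$ and every interval of indices $A$,
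$$\mathbb E\exp\Big(\eta\sum_{k\in A}X_k^2\Big)\le C_0^{|A|}.\tag{8}$$
Let $F_1$ depend on $W$ and on $X_A$ for an interval $A$. Let $F_2$ depend on $W$ and on the $X_k$ at distance at least $D$ from $A$. Then
$$\mathbb E|\operatorname{Cov}(F_1,F_2\mid W)|\le C\rho^D\|F_1\|_4\|F_2\|_4,$$
where $C,\rho$ depend only on $J,\eta,C_0$.

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $W$. The covariance equals $\frac12\mathbb E[(F_1-F_1')(F_2-F_2')\mid W]$.

Condition further on the unordered pairs $\{X_k,X'_k\}$. The signs $\epsilon_k$ of $X_k-X_k'$ then have law proportional to $\exp\sum J_k\epsilon_k\epsilon_{k+1}$, where
$$J_k=\tfrac12J\,|X_k-X_k'|\,|X_{k+1}-X'_{k+1}|.$$
They can be generated as follows. Draw $\epsilon_1$ uniformly, and declare each bond $(k,k+1)$ open independently with probability $\tanh|J_k|$. Set $\epsilon_k\epsilon_{k+1}=\operatorname{sign}J$ on open bonds, and draw this product uniformly on closed bonds.

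Suppose that closed bonds separate $A$ from the indices used by $F_2$. Reversing the signs in the segment around $A$ that they enclose preserves the law. It changes the sign of $F_1-F_1'$ and leaves $F_2-F_2'$ unchanged. This event therefore contributes zero.

Otherwise, one of two specified runs of $D$ bonds is entirely open. By (8), outside an event of probability $C\rho^D$, the sum of $X_k^2+X_k'^2$ along such a run is at most $CD$. At least half of its bonds then have $|J_k|\le C$. So the run is open with probability at most $C\rho^D$, and Hölder's inequality concludes. ∎

Let $\ell\ge2d$ and $L=4\ell$. Consider any $L$ consecutive times in the sample, renumbered $1,\dots,L$. Put $\delta=e^{-C_1\ell}$ and $\mathsf I=[\bar y,\bar y+\delta]$. For $w\in\mathsf I^L$ define
$$\Gamma_w=\prod_{k=1}^Lg(w_k|X_k),\qquad p(w)=\mathbb E\Gamma_w,\qquad \underline\Gamma=\min_{w\in\mathsf I^L}\Gamma_w.$$
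Write $\mathbb E_w$ for expectation given $Y_{1:L}=w$. It reweights the law of $X$ and of the observations outside the block by $\Gamma_w/p(w)$.

**Lemma 2.** If the constant $C_1$ is large enough, then $C^{-\ell}\le p(w)\le2\mathbb E\underline\Gamma$ and
$$\mathbb E_w\left|\frac{\partial^2S_n}{\partial y_{2\ell-i}\,\partial y_{2\ell+j}}-h(i+j)\right|\le C\rho^\ell,\qquad 1\le i,j\le d.$$
The constants do not depend on $w,d,\ell,n$ or the position of the block.

*Proof.* Let $\psi_-$ and $\psi_+$ be $\partial_y\log g(w_k|X_k)$ at $k=2\ell-i$ and $k=2\ell+j$. Let $s_k=\partial_u\log f_\theta(X_k|X_{k-1})$, with $\pi_\theta$ replacing $f_\theta$ at the first time of the sample. Each $s_k$ is a polynomial of degree at most two. Differentiating Fisher's identity $S_n=\sum_k\mathbb E[s_k|Y]$ gives
$$\frac{\partial^2S_n}{\partial y_{2\ell-i}\,\partial y_{2\ell+j}}=\sum_k\kappa_k,\tag{9}$$
where $\kappa_k$ is the joint third cumulant of $\psi_-,\psi_+,s_k$ given $Y$.

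*Step 1: moments at $\bar w=(\bar y,\dots,\bar y)$.* Put $\chi=\sqrt{G\pi_{\theta^*}}$. Under $\mathbb E_{\bar w}$, the density of $X_{1:L}$ is
$$\chi(x_1)K(x_1,x_2)\cdots K(x_{L-1},x_L)\chi(x_L)/p(\bar w),\tag{10}$$
and $p(\bar w)\asymp\lambda_0^L$ by (7).

By (A2), the factors in (10) remain square integrable when $G$ is replaced at some sites by $Ge^{\eta x^2}(1+|\psi|)^p$, for small $\eta$. Bound the modified factors by their $L^2$ norms and the other kernels by their operator norm $\lambda_0$. This bounds all moments of $\psi_\pm$ and gives (8) for intervals inside the block.

For an interval $A$ on one side of the block, Gaussian integration contributes at most $C^{|A|}e^{C\eta x^2}$ at the nearer end of the block, and the same argument applies. Hölder's inequality gives (8) for all intervals, with a smaller $\eta$.

*Step 2: passing to $w$.* For integers $0\le a,b\le12$, assumption (A2) shows that $w\mapsto\Gamma_w\psi_-^a\psi_+^b$ has norm and Lipschitz constant at most $C^\ell$ in $L^2(\mathbb P)$. Likewise $\mathbb E(\Gamma_w-\underline\Gamma)\le C^\ell\delta$. For large $C_1$ this proves the bounds on $p(w)$. It also gives, for every function $\Phi$ of $X$,
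$$\big|\mathbb E_w[\psi_-^a\psi_+^b\Phi]-\mathbb E_{\bar w}[\psi_-^a\psi_+^b\Phi]\big|\le e^{-\ell}\|\Phi\|_{L^2(\mathbb P)}.\tag{11}$$
Hence (8) holds under $\mathbb E_w$, and $\psi_\pm$ and $s_k$ have bounded twelfth moments.

*Step 3: distant terms.* The cumulant $\kappa_k$ is the conditional covariance of $s_k$ with $(\psi_--\mathbb E[\psi_-|Y])(\psi_+-\mathbb E[\psi_+|Y])$. By Lemma 1,
$$\mathbb E_w|\kappa_k|\le C\rho^{\operatorname{dist}(k,[2\ell-i,\,2\ell+j])}.\tag{12}$$

*Step 4: central terms.* Let $\ell<k\le3\ell$. Let $\Phi$ be a product of some of $\psi_-,\psi_+,s_k$, and let $\tilde\Phi$ be the mean of the corresponding product for $\tilde X$.

Take first $w=\bar w$. Insert $\Phi-\tilde\Phi$ into the part of (10) between times $\ell$ and $3\ell$. This gives an operator $K'$ with $\|K'\|\le C\lambda_0^{2\ell}$ and $\langle e_0,K'e_0\rangle=0$. By (7), $\|K^{\ell-1}K'K^\ell\|_{\rm HS}\le C\rho^\ell\lambda_0^L$. Therefore
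$$\big|\mathbb E_w[(\Phi-\tilde\Phi)\,\Psi(X_1,X_L)]\big|\le C\rho^\ell\qquad\text{whenever }|\Psi|\le1.$$
By (11), this holds for all $w\in\mathsf I^L$.

Given $(X_1,X_L)$, the observations outside the block are independent of $\Phi$. Thus $\mathbb E[\Phi|Y]-\tilde\Phi$ is $O(\rho^\ell)$ in $L^1$. It is bounded in $L^4$, so it is also $O(\rho^\ell)$ in $L^3$, with a new $\rho$. A third cumulant is a cubic polynomial in these conditional moments. Hence
$$\mathbb E_w|\kappa_k-\tilde\kappa_k|\le C\rho^\ell,$$
where $\tilde\kappa_k$ is the corresponding cumulant for $\tilde X$.

Letting $\ell\to\infty$ with $k-2\ell$ fixed shows that $\tilde\kappa_k$ also satisfies (12). So (9) is within $C\rho^\ell$ of $\sum_{k\in\mathbb Z}\tilde\kappa_k$ in $L^1$.

*Step 5: the limit.* Take $n=L$ and $w=\bar w$. Then (9) equals $\partial_u\operatorname{Cov}_\theta(\psi_-,\psi_+|Y=\bar w)$. The spectral gap of $K$ persists in a complex neighbourhood of $\theta^*$, so these covariances converge uniformly there to $r_\theta(i+j)$ as $\ell\to\infty$. Their derivatives converge too, which gives $\sum_k\tilde\kappa_k=h(i+j)$. ∎

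### 3.2 What a tame summary forgets

We use the following facts about o-minimal structures [van den Dries, 1998, Chapters 3, 4, 6 and 7].

- Objects described by first-order formulas in terms of definable objects are definable, and a definable family of non-empty sets has a definable selection.
- In a definable family of subsets of $\mathbb R$, the number of components is bounded. In a definable family of functions of one variable, so is the number of intervals of monotonicity.
- A definable map is $C^1$ outside a closed null set, and a definable set has null boundary.

We also use a bound of Khovanskii [1991]; see Gabrielov and Vorobjov [2004]. A subset of $\mathbb R^s$ defined by at most $s$ equations and inequalities of degree at most $s$ in $x_1,\dots,x_s,e^{x_1},\dots,e^{x_s}$ has at most $\exp(s^{O(1)})$ components.

**Lemma 3.** Let $\Xi:\mathbb R^d\to\mathbb R^m$ range over a definable family, with $m<d$. There is $c_0>0$, depending only on the family, such that for every $d\times d$ matrix $H$ and all measurable $A,B$,
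$$\int_{[0,1]^{2d}}\big|a^{\mathsf T}Hb+A(a)+B(\Xi(a),b)\big|\,da\,db\ \ge\ c_0\,\sigma_{\min}(H).$$
If $\Xi$ is computed by $s\ge d+1$ gates, one can take $c_0=\exp(-s^{O(1)})$.

*Proof. Step 1: a direction along the fibres.* Choose definably a unit vector $v(a)$ with $D\Xi(a)v(a)=0$ wherever $D\Xi(a)$ exists. Give each point a label recording whether it lies in $(0,1)^d$ and whether $\Xi$ and $v$ are $C^1$ near it. On any open set with constant label, both maps are $C^1$ and $D\Xi\,v=0$.

Let $M$ bound the number of intervals of monotonicity of each $v_j$ on lines parallel to the axes. With $\|Dv\|=\sum_{i,j}|\partial_iv_j|$, we get $\int_{[0,1]^d}\|Dv\|\le2d^2M$. Hence $\|Dv\|\le M_1:=4d^2M$ on at least half of the cube. Add the truth value of this inequality to the label.

*Step 2: a cube with constant label.* For $0<\varepsilon\le1$, let $E_i$ be the set of $a$ such that the label is not constant on $a+[0,\varepsilon]^i\times\{0\}^{d-i}$. Then $E_0=\varnothing$ and $E_i\subset[-1,2]^d$. Uniformly in $\Xi$ and $\varepsilon$, each line parallel to an axis has at most $M_2$ changes of label and meets each $E_i$ in at most $M_2$ intervals.

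If $a\in E_i$, the segment of length $\varepsilon$ from $a$ in direction $i$ contains a change of label or meets $E_{i-1}$. Thus
$$|E_i|\le|E_{i-1}|+2\cdot3^dM_2\varepsilon.$$
Take $\varepsilon=(8d\,3^dM_2)^{-1}$, so that $|E_d|\le1/4$. There is then a cube of side $\varepsilon$ in $(0,1)^d$ with constant label, on which $\|Dv\|\le M_1$.

*Step 3: moving along the fibres.* Let $Q$ be the concentric cube of side $\varepsilon/2$. For $a\in Q$, let $a'$ be its image under the flow of $v$ at time $\tau=\min\{\varepsilon/8,1/(2dM_1)\}$. Then $\Xi(a')=\Xi(a)$ and $|a'-a|\ge\tau/2$. The map $a\mapsto a'$ is injective, with Jacobian at least $1/2$.

Let $R(a,b)$ be the expression inside the absolute value in the lemma. Then
$$R(a',b)-R(a,b)-R(a',b')+R(a,b')=(a'-a)^{\mathsf T}H(b-b').$$
Integrate absolute values over $a\in Q$ and $b,b'\in[0,1]^d$. The left side gives at most $6\|R\|_1$. For the right side, Jensen's inequality gives $\iint|x^{\mathsf T}(b-b')|\,db\,db'\ge\max_i|x_i|/3$. The claim follows with $c_0=|Q|\tau/(36\sqrt d)$.

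*Step 4: programs.* Differentiate the program gate by gate, treating thresholds as constants. Find $v$ by Gaussian elimination, and differentiate again. This takes $s^{O(1)}$ gates. Use as label the signs of all gate arguments and values, including those of the $\partial_iv_j$ and of the tests in Step 1. This label has the property required in Step 1. Moreover, $v_j$ is monotone on every segment with constant label that is parallel to an axis.

Introduce one variable for each gate. Each label set, and each $E_i$, is then a union of $\exp(s^{O(1)})$ projections of sets covered by Khovanskii's bound. For $E_i$, use two copies of the program. Thus $M,M_2\le\exp(s^{O(1)})$, which gives the stated $c_0$. ∎

The use of mixed second derivatives to bound the number of real values that must be communicated goes back to Abelson [1980], who treats exact, smooth computation. Lemma 3 is an approximate version that is uniform over possibly discontinuous maps.

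### 3.3 Proof of Theorem 4

Condition on $U$; no constant will depend on its value. Let $T=\mathbb E[S_n|\xi_n]$ and $\mathcal F_t=\sigma(X_{1:n},Y_{1:t})$. For $t=0,L,2L,\dots$ with $t+L\le n$, put
$$D_t=\mathbb E[S_n-T|\mathcal F_{t+L}]-\mathbb E[S_n-T|\mathcal F_t].$$
These are martingale differences, so
$$\mathbb E(S_n-T)^2\ge\sum_t(\mathbb E|D_t|)^2.\tag{13}$$

Fix $t$. Given $\mathcal F_t$, regard $D_t$ as a function of the block $w=Y_{t+1:t+L}$. Since the observations are independent given $X$,
$$\mathbb E|D_t|\ge(c\delta)^L\,\mathbb E\Big[\underline\Gamma\ \operatorname*{avg}_{w\in\mathsf I^L}|D_t(w)|\Big],\tag{14}$$
where avg denotes the Lebesgue average.

Write $w_{2\ell-i}=\bar y+\delta a_i$ and $w_{2\ell+j}=\bar y+\delta b_j$, with $a,b\in[0,1]^d$. Holding all other observations fixed, define $\mathcal E$ by
$$S_n(a,b)=S_n(a,0)+S_n(0,b)-S_n(0,0)+\delta^2\{a^{\mathsf T}H_db+\mathcal E(a,b)\}.$$
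Let $\mathrm{err}_{ij}$ be the difference bounded in Lemma 2. Then
$$|\mathcal E(a,b)|\le\sum_{i,j}\int_0^1\!\!\int_0^1|\mathrm{err}_{ij}(sa,s'b)|\,ds\,ds'.$$
For each $w\in\mathsf I^L$ we have $\mathbb E[\underline\Gamma|\mathrm{err}_{ij}(w)|]\le p(w)\mathbb E_w|\mathrm{err}_{ij}|$. Lemma 2 therefore gives
$$\mathbb E\big[\underline\Gamma\,|\mathcal E(a,b)|\big]\le Cd^2\rho^\ell\,\mathbb E\underline\Gamma.\tag{15}$$

The statistic $T$ depends on $a$ only through $\Xi(a)=\xi_{t+2\ell-1}\in\mathbb R^m$. The map $\Xi$ consists of $d$ steps of (3). Its parameters are $\delta$, the state before these steps and the $d$ inputs. So it belongs to one definable family, which does not depend on $\ell$, $t$ or $n$.

Given $X$, the law of the observations after the block does not depend on $w$. Integrating them out yields
$$\delta^{-2}D_t(w)=a^{\mathsf T}H_db+A(a)+B(\Xi(a),b)+\bar{\mathcal E}(a,b),$$
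where $\bar{\mathcal E}$ still satisfies (15). The functions $A$ and $B$ depend on $\mathcal F_t$ and on the other coordinates of $w$. Lemma 3 and (14) now give
$$\mathbb E|D_t|\ge(c\delta)^L\delta^2\,\mathbb E\underline\Gamma\ \{c_0\sigma_{\min}(H_d)-Cd^2\rho^\ell\}.$$

Since $c_0$ does not depend on $\ell$, we can choose $\ell\ge2d$ such that
$$2Cd^2\rho^\ell\le c_0\sigma_{\min}(H_d).\tag{16}$$
Then $\mathbb E|D_t|\ge e^{-C\ell^2}$, and (13) gives
$$\Delta_n(u)\ge\lfloor n/(4\ell)\rfloor\,e^{-C\ell^2}.\tag{17}$$
This proves Theorem 4. ∎

### 3.4 Discussion

By Kronecker's theorem [Salem, 1963], $\det H_d=0$ for all large $d$ if and only if $\sum_kh(k)z^k$ is rational. **If this series is not rational, information is therefore necessarily lost in direction $u$.** The next two sections check this condition.

The constant in (17) is very small, and the upper bound in Theorem 3 shows that any bound valid for all programs must be. The results rule out exact efficiency at fixed size. They do not exclude high accuracy, or efficiency with slowly growing memory.

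## 4. APPLICATION TO GENERAL OBSERVATION EQUATIONS

We prove Theorem 2. In case (b) the filter is Gaussian. Its mean and variance, their derivatives at $\theta^*$, and the accumulated score obey a recursion that is rational in these quantities and in $A_1(Y_n),A_2(Y_n)$. This recursion is tame and has $\Delta_n=0$.

For (a), take $\mu=0$. We use the coordinates $(\alpha,J)$, which range over the connected set $|J|<\alpha$, and the direction $\partial_u=\partial_J$.

*Step 1: choice of $\bar y$.* Let $O$ be the set of $y$ for which $\log g(y|\cdot)$ is not a polynomial of degree at most two. It is non-empty and relatively open in $\mathsf Y$.

Suppose that $\partial_y\log g(y|\cdot)$ were constant at every interior point of $O$. On the closure of a component of $O$, the function $\log g(y|\cdot)$ would change only by additive constants. That component would be closed in $\mathsf Y$, hence equal to $\mathsf Y$. Normalisation would then make $g$ independent of $x$, a contradiction. So we can choose $\bar y\in O$ with $\psi$ non-constant.

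*Step 2: the spectrum.* Let $0<J<\alpha$ and $\nu(dx)=G(x)e^{-\alpha x^2}dx$. By (6), a multiple of $K$ is unitarily equivalent to the operator on $L^2(\nu)$ with kernel
$$e^{Jxx'}=\sum_{j\ge0}\frac{J^j}{j!}\,x^jx'^j.\tag{18}$$
Since $\nu$ has Gaussian tails, polynomials are dense in $L^2(\nu)$ and $\|x^j\|^2\le C^{j+1}j!$. The operator is therefore positive definite. In this section $\lambda_0\ge\lambda_1\ge\cdots$ and $e_0,e_1,\dots$ denote its eigenvalues and unit eigenfunctions.

All eigenvalues are simple, by a classical argument from total positivity [Karlin, 1968]. The kernel $\det(e^{Jx_ix'_j})$ of each exterior power is positive on increasing tuples. Its top eigenvalue $\lambda_0\cdots\lambda_k$ is thus simple, which forces $\lambda_k>\lambda_{k+1}$.

Put $\rho_k=\lambda_k/\lambda_0$ and $a_k=\langle\psi e_0,e_k\rangle$. Then $\rho_k$ and $a_k^2$ are analytic on $0<J<\alpha$, and
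$$\sum_{j\ge0}r_\theta(j)z^j=\sum_{k\ge1}\frac{a_k^2}{1-z\rho_k}.$$
The derivative in $J$ is meromorphic in $z$. It has a double pole at $1/\rho_k$ whenever $a_k^2\,\partial_J\rho_k\ne0$.

*Step 3: small $J$.* Fix $\alpha$ and let $J\downarrow0$. Let $P_k$ be the orthonormal polynomials of $\nu$. The following computation is familiar from the flat limit of kernel matrices [Barthelmé and Usevich, 2021].

Apply the min–max principle to (18), using the polynomials of degree at most $k$ and the orthogonal complement of those of degree less than $k$. This gives $\lambda_k\asymp J^k$. In particular $\partial_J\rho_k\not\equiv0$ for $k\ge1$. Next,
$$e_k=\sum_{j\ge0}\frac{J^j\langle x^j,e_k\rangle}{j!\,\lambda_k}\,x^j.$$
The sum over $j>k$ tends to zero in $L^2(\nu)$, as does each of its derivatives in $x$. For $j<k$ we have $\langle x^j,e_k\rangle^2\le j!\lambda_kJ^{-j}\to0$. With suitable signs, therefore, $e_k\to P_k$ in $L^2(\nu)$ together with all derivatives. The same series gives $\psi e_0\to\psi P_0$, because $\psi^2\nu$ also has Gaussian tails.

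*Step 4: infinitely many $a_k$ are not identically zero.* Suppose instead that $a_k\equiv0$ for all $k\ge k_0$. By Step 3, $\langle\psi,P_k\rangle=0$ for $k\ge k_0$. So $\psi$ is a polynomial, of some degree $p\ge1$.

The eigenvalue equations for $e_0$ and $e_k$ give
$$a_k=\rho_k\big\langle e_0,\ \psi(J^{-1}\partial_x)e_k\big\rangle.$$
Multiply by $J^p/\rho_k$ and let $J\downarrow0$. This yields $\int P_k^{(p)}d\nu=0$ for $k\ge k_0$. Hence there is a polynomial $Q_\alpha$ such that $\int\varphi^{(p)}d\nu=\int\varphi Q_\alpha\,d\nu$ for all polynomials $\varphi$. By dominated convergence this extends to $\varphi(x)=e^{itx}$. Thus, as distributions,
$$(-\partial_x)^p\big(Ge^{-\alpha x^2}\big)=Q_\alpha\,Ge^{-\alpha x^2}.$$

It follows that $G$ is smooth and that $G^{-1}(\partial_x-2\alpha x)^pG$ is a polynomial in $x$ for every $\alpha>0$. This expression is also a polynomial in $\alpha$. Its coefficient of $\alpha^{p-1}$ is
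$$(-2)^{p-1}\Big\{p\,x^{p-1}G'/G+\tbinom p2x^{p-2}\Big\}.$$
So $x^{p-1}G'/G$ is a polynomial. As $G'/G$ is continuous at zero, $\log G$ is a polynomial. Its degree exceeds two, and $\log G\le C+C|x|$ by (A2). Therefore $G(x)\le Ce^{-cx^4}$.

Now fix $J$ and set $B_k(R)=\sup_{|x|\le R}|e_k(x)|/e_0(x)$. The eigenvalue equation shows that $\inf e_0>0$. For $|x|\le R$, splitting the integral at $|x'|=\sqrt R$ gives
$$\lambda_k|e_k(x)|\le\lambda_0e_0(x)B_k(\sqrt R)+\int e^{J|x'|^3}|e_k(x')|\,\nu(dx').$$
The last integral is finite. Hence $B_k(R)\le\rho_k^{-1}B_k(\sqrt R)+C_k$, so $B_k(R)$ grows at most like a power of $\log R$. But $\psi=\sum_{k<k_0}a_ke_k/e_0$ is a non-constant polynomial. This is a contradiction.

*Step 5: conclusion.* A non-zero analytic function on a connected domain vanishes only on a null set. By Steps 3 and 4, there is a parameter at which $a_k^2\partial_J\rho_k\neq0$ for infinitely many $k$. At that parameter $\sum_jh(j)z^j$ is not rational, so $\det H_d\ne0$ for infinitely many $d$.

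Each of these determinants is analytic on $|J|<\alpha$. Outside a null set they are therefore all non-zero, and Theorem 4 applies for every $m$. ∎

## 5. APPLICATION TO STOCHASTIC VOLATILITY

*Proof of Theorem 1.* Take $\bar y=0$ in (5), so that $G=e^{-x/2}$ and $\psi=-e^{-x}/2$. Weighting a Gaussian law by factors $G$ only shifts its mean. Thus $\tilde X$ is Gaussian, with covariance $\gamma\phi^{|k|}$, where $\gamma=\sigma^2/(1-\phi^2)$. Its mean is $\log\beta^2-\sigma^2/\{2(1-\phi)^2\}$. Hence
$$r_\theta(k)=\omega\big(e^{\gamma\phi^k}-1\big),\qquad \omega=\tfrac14\beta^{-4}\exp\{\gamma+\sigma^2/(1-\phi)^2\}.$$

For $\phi\ne0$, the quantities $(\log\omega,\log\gamma,\log|\phi|)$ are local coordinates. If $u$ has components $(u_1,u_2,u_3)\neq0$ in them, then
$$h(k)=\omega\sum_{j\ge1}\frac{\gamma^j}{j!}\,(u_1+u_2j+u_3jk)\,\phi^{jk}.$$
Its generating function has a pole at $\phi^{-j}$ for all but at most one $j$. It is not rational, and Subsection 3.4 concludes. ∎

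*Proof of Theorem 3, lower bound.* The coordinate direction of $\beta^2$ is proportional to $(1,0,0)$. For this vector,
$$H_d\succeq\omega\,V^{\mathsf T}\operatorname{diag}(\gamma^j/j!)\,V,\qquad V=(\phi^{ji})_{j,i=1}^d.$$
The Vandermonde formula gives $|\det V|\ge e^{-Cd^3}$, and $\|V\|\le d$. Hence $\sigma_{\min}(H_d)\ge e^{-Cd^3}$.

For a program of size $N$, take $d=N+1$. The map $\Xi$ of Subsection 3.3 uses $O(N^2)$ gates, so $c_0\ge\exp(-N^{O(1)})$ by Lemma 3. Then (16) holds with $\ell=N^{O(1)}$, and (17) gives the bound.

*Upper bound.* We use fixed-lag smoothing, as in Olsson et al. [2008], computed by quadrature. Fix a coordinate direction. Let $W$ be the observations within distance $D$ of time $k$, and put
$$m_{k,D}=\mathbb E[s_k|W],\qquad \Psi=\mathbb E\big[s_k\,\big|\,W,\ X_j:|j-k|>D\big].$$
By Lemma 1, $\|\Psi-m_{k,D}\|_2^2=\mathbb E\operatorname{Cov}(s_k,\Psi|W)\le C\rho^D$. Since $m_{k,D+1}$ is the conditional expectation of $\Psi$ given the larger window, $\|m_{k,D+1}-m_{k,D}\|_2^2\le C\rho^D$.

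The maximal correlation of $(X,Y)$ across a gap $j\ge1$ is $|\phi|^j$. Therefore, if each $\Phi_k$ depends only on observations within distance $D+1$ of $k$,
$$\operatorname{Var}\sum_{k=1}^n\Phi_k\le CDn\max_k\|\Phi_k\|_2^2.\tag{19}$$
Telescoping in $D$ gives $\operatorname{Var}(S_n-\sum_km_{k,D})\le Cn\rho^D$. The $2D$ terms whose windows are incomplete can be dropped without changing the rate as $n\to\infty$.

It remains to compute $m_{k,D}$. It is a ratio of two integrals over $\mathbb R^{2D+1}$. Each integrand is a Gaussian density times factors (5), with an extra factor $s_k$ in the numerator.

With probability at least $1-CDe^{-D}$, all squared observations in the window are at most $e^D$. The denominator is then at least $e^{-CD^3}$, as is seen by restricting to $[D,D+1]^{2D+1}$.

On the strip $|\operatorname{Im}x|\le1$ we have $|g(y|x)|\le e^{-\operatorname{Re}x/2}$. Shifting contours bounds the Fourier transforms of both integrands by $C^De^{-\|t\|_1}$ at frequency $t$. By Poisson summation, the trapezoidal rule with mesh $D^{-4}$ has error at most $e^{-D^4}$ for large $D$. Both integrands are at most $C^De^{-c|x|^2}$ in modulus, so restricting the grid to $|x_j|\le D^3$ adds a smaller error.

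The resulting sums factorise along the chain, so they take $D^{O(1)}$ gates. Output their ratio on the event above, and zero otherwise. The $L^2$ error is at most $C\rho^D$.

A shift register and three running sums now form a program of size $D^{O(1)}$. By (19), its loss per observation is at most $C\rho^D$. Taking $D$ to be a small power of $N$ completes the proof. ∎
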